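\documentclass[envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\def\A{{\mathcal A}}
\def\Bc{{\mathcal B}}
\def\Cc{{\mathcal C}}
\def\I{{\mathcal I}}
\def\Q{{\mathcal Q}}
\def\R{{\mathbb R}}
\def\Res{{\rm Res}}
\def\psym{\pi^{\rm sym}}

\begin{document}

\title{The maximum number of higher-degree Pareto-eigenvalues of tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Ling, He and Qi bounded the number of Pareto-eigenvalues of the Tensor Higher-Degree Eigenvalue Complementarity Problem (THDEiCP) of order $m$ and dimension $n$ by $nm^n$. This bound counts complex roots. It ignores both the sign constraints and the fact that only three powers of the eigenvalue occur. We prove that it is nevertheless asymptotically sharp. First, we show that the bound needs a nonsingularity hypothesis: without one, the spectrum can contain an interval, and even a finite spectrum can exceed the bound by an exponential factor. For nonsingular problems of any order, we then show that the maximum is $(n-O(\log n))m^n$, and that it is exactly $n2^n$ for quadratic matrix problems. Finally, we prove that symmetric tensors already attain $(1-o(1))nm^n$ for every even order. All the eigenvalues in these lower bounds are positive and persist under small perturbations of the data.
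\end{abstract}

\section{Introduction}

For matrices $A,B,C\in\R^{n\times n}$, the Quadratic Eigenvalue Complementarity Problem (QEiCP) over the nonnegative orthant \cite{S11} asks for a real $\lambda$ and a vector $x\neq0$ with
$$
0\le x\perp(\lambda^2A+\lambda B+C)x\ge0 .
$$
Every such $\lambda$ is a root of a principal minor of $\lambda^2A+\lambda B+C$. Unless one of these minors vanishes identically, there are therefore at most $\sum_k2k\binom nk=n2^n$ eigenvalues.

How much such a root count overestimates the truth has been studied mainly for the linear problem $0\le x\perp(C-\lambda I)x\ge0$. There the maximum number of eigenvalues lies between $3(2^{n-1}-1)$ and $n2^{n-1}-n+1$; see Seeger and Vicente-P\'erez \cite{SV11}. Baillon and Seeger \cite{BS20} improved the lower bound in small dimensions, and Adly \cite{A26} recently proved that the maximum for $n=4$ is $23$. For linear pencils of tensors of order $m$, the root count is $nm^{n-1}$ \cite{CYY15,FNZ18,LHQa}, and \cite{LHQa} contains an example with $2^n-1$ eigenvalues. For tensor eigenvectors without sign constraints, Kozhasov \cite{K18} showed that the complex count can be attained over the reals.

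For a real tensor $\A=(a_{i_1\ldots i_m})$ of order $m\ge2$ and dimension $n$, let $\A x^{m-1}$ be the vector with components $\sum a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m}$, and put $\A x^m=x^\top\A x^{m-1}$. The Tensor Higher-Degree Eigenvalue Complementarity Problem (THDEiCP) of Ling, He and Qi \cite{LHQb} for a triplet $\Q=(\A,\Bc,\Cc)$ is
\begin{equation}\label{P}
0\le x\perp(\lambda^m\A+\lambda\Bc+\Cc)x^{m-1}\ge0,\qquad x\ne0 .
\end{equation}
A solution $(\lambda,x)$ is an \emph{eigenpair}, $\lambda$ is an ($m$-degree) \emph{Pareto-eigenvalue}, and $\sigma(\Q)$ denotes the set of these eigenvalues. The triplet is \emph{regular} if $\A x^m\ne0$ on $\R^n_+\setminus\{0\}$, and \emph{symmetric} if its three tensors are symmetric. The case $m=2$ is QEiCP.

The bound $|\sigma(\Q)|\le nm^n$ was obtained in \cite{LHQb} by counting the roots of the resultants of all principal subproblems. We call $\Q$ \emph{nonsingular} if every principal sub-tensor of $\A$ has nonzero resultant. This generic condition, used for linear pencils in \cite{FNZ18}, makes the count valid. Let
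$$
\pi_{m,n}=\max\{|\sigma(\Q)|\;:\;\Q\text{ is regular and nonsingular, of order $m$ and dimension $n$}\},
$$
and let $\psym_{m,n}$ be the same maximum over symmetric triplets.

There are two reasons to expect these numbers to be well below $nm^n$. A root of a resultant is an eigenvalue only if it is real and its eigenvector satisfies all the inequalities in \eqref{P}. Moreover, the bound credits the polynomial $a\lambda^m+b\lambda+c$ with $m$ roots, although at most three of them are real. We show that neither restriction affects the leading term:
\begin{align}
&\pi_{2,n}=\psym_{2,n}=n2^n&&\text{for all }n,\label{R1}\\
&(n-m^2\ln n-2m)\,m^n\le\pi_{m,n}\le nm^n&&\text{for all }m,n,\label{R2}\\
&\psym_{m,n}=(1-o(1))\,nm^n&&\text{for even $m$, as }n\to\infty .\label{R3}
\end{align}
Thus all but a vanishing proportion of the complex roots of all the principal resultants can be Pareto-eigenvalues at once. For symmetric triplets of odd order we do not determine the constant. We prove only that $\psym_{m,n}\ge(1-1/m-o(1))nm^n$ in that case.

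Section \ref{Basic} recalls the upper bound and shows that regularity alone does not imply it. Section \ref{Rep} gives a replication theorem, which reduces lower bounds to the construction of one system of fixed size, and proves \eqref{R1}. Section \ref{Gen} constructs such a system for general tensors and proves \eqref{R2}. Section \ref{Sym} treats symmetric tensors, where the missing powers of $\lambda$ have to be produced as averages of critical values, and proves \eqref{R3}. Section \ref{Con} lists the questions that remain.

\medskip
\noindent{\bf Notation.} We write $[n]=\{1,\ldots,n\}$, $e=(1,\ldots,1)^\top$, and $\I$ for the unit tensor. For $J\subseteq[n]$, $x_J$ is a sub-vector and $\A_J$ a principal sub-tensor. The support of $x\ge0$ is $\{i:x_i>0\}$. Eigenvectors that differ by a positive factor are identified. For $t>0$ and $w,y\in\R^L$, the vector $t^wy$ has components $t^{w_a}y_a$. Throughout,
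$$\kappa=(-1)^{m-1}.$$

\section{Some basic properties of the Pareto-spectrum}\label{Basic}

By a \emph{system} we mean an $n$-tuple $F(x,\lambda)$ of forms of degree $m-1$ in $x\in\R^n$ whose coefficients lie in the span of $1,\lambda,\lambda^m$. Every system equals $(\lambda^m\A+\lambda\Bc+\Cc)x^{m-1}$ for some triplet. If $F=\frac1m\nabla_xP$ for a form $P$ of degree $m$ in $x$, the triplet can be taken symmetric, and we call the system symmetric.

We begin with the argument of \cite{LHQb}. The resultant of $k$ forms of degree $m-1$ in $k$ variables is a homogeneous polynomial of degree $k(m-1)^{k-1}$ in their coefficients. It vanishes exactly when the forms have a common nonzero complex zero \cite[Chap.~3]{CLO}.

\begin{proposition}\label{upper}
If $\Q$ is nonsingular, then $|\sigma(\Q)|\le nm^n$.
\end{proposition}
\begin{proof}
If $(\lambda,x)$ is an eigenpair with support $J$, then $\Res(\lambda^m\A_J+\lambda\Bc_J+\Cc_J)=0$. For $|J|=k$, this polynomial in $\lambda$ has degree $mk(m-1)^{k-1}$ and leading coefficient $\Res(\A_J)\ne0$. Finally, $\sum_k\binom nkmk(m-1)^{k-1}=nm^n$.
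\qed\end{proof}

In \cite[Theorem 2.1 of the arXiv version] the bound is stated for all regular triplets. However, regularity does not prevent a resultant from vanishing identically.

\begin{example}
Let $m,n\ge2$, $s=e^\top x$ and $P=\lambda^ms^m-m\lambda sx_1^{m-1}+(m-1)x_1^m$. The corresponding triplet is symmetric and regular, and
$$
\tfrac1m\nabla_xP=(\lambda^ms^{m-1}-\lambda x_1^{m-1})\,e+(m-1)x_1^{m-2}(x_1-\lambda s)\,(1,0,\ldots,0)^\top
$$
vanishes whenever $x_1=\lambda s$. Hence the spectrum contains $[0,1]$.
\end{example}

Assuming that the spectrum is finite does not restore the bound.

\begin{proposition}
Let $m\ge4$ be even and $n=1+r(8m+1)$ with $r\geq1$. There is a regular triplet whose spectrum is finite and has at least $2^rm^{n-1}$ elements.
\end{proposition}
\begin{proof}
Put $\chi(z)=z\prod_{k=1}^{m/2-1}(z-k)^2$. The scalar problem $0\le z\perp g-\chi(z)\ge0$ has no solution for $g<0$, has $m/2$ solutions for $g=0$, and has $m$ solutions for small $g>0$. Let $b=8m$. For small $\eta>0$ put
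$$
g_j(t)=\eta(t-j+1)(t-j)\quad(1\le j<b),\qquad g_b(t)=\eta(b-1-t).
$$
Consider the complementarity problem in $(t,z_1,\ldots,z_b)$ that pairs $t$ with the zero function and $z_j$ with $g_j(t)-\chi(z_j)$. Its solutions have $t\in\{0,\ldots,b-1\}$, and at each such $t$ all $g_j$ are nonnegative and at most two vanish. So the number of solutions is finite and at least $bm^b/4=2m^{b+1}$.

Take $r$ independent copies. Homogenize their functions to degree $m-1$ with a new variable $x_0$, and pair $x_0$ with the zero function. Call the resulting map $H$, and set
$$
F(x,\lambda)=H(x)+\big(\lambda^ms^{m-1}-x_0^{m-2}c^\top x\big)e,\qquad s=e^\top x,\quad c\in\R^n,\ c>0 .
$$
Then $\A x^m=s^m$, so the triplet is regular. The eigenvectors with $x_0=1$ are exactly the solutions of the product problem, and they have $\lambda^m=c^\top x/s^{m-1}$. There are finitely many of them, and at least $2^rm^{n-1}$. They are pairwise nonproportional, so a generic $c$ gives them distinct values of $\lambda^m$.

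If $x_0=0$, the components of $F$ paired with a variable $t$ or $z$ are $\lambda^ms^{m-1}$ and $\lambda^ms^{m-1}-z^{m-1}$, respectively. Then either $\lambda=0$, or all the variables $t$ vanish and the $k$ positive variables $z$ equal $s/k$. In the latter case $\lambda^m=k^{1-m}$. Hence the spectrum is finite.
\qed\end{proof}

From now on we count only eigenpairs that are stable under perturbation.

\begin{definition}
A solution of $0\le z\perp H(z)\ge0$ with support $J$ is \emph{nondegenerate} if $H_i(z)>0$ for $i\notin J$ and $\partial H_J/\partial z_J$ is nonsingular. An eigenpair $(\lambda,x)$ of a system $F$, with support $J$, is \emph{nondegenerate} if $F_i(x,\lambda)>0$ for $i\notin J$ and $\partial F_J/\partial(x_J,\lambda)$ has rank $|J|$.
\end{definition}

By Euler's identity, $(x_J,0)$ lies in the kernel of the last Jacobian. Once one positive coordinate of $x$ is fixed, a nondegenerate eigenpair is therefore a nonsingular zero of a square system, subject to strict inequalities. We shall use three consequences.
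\begin{itemize}
\item[(N1)] Nondegenerate solutions and eigenpairs persist under $C^1$-small perturbations, by the implicit function theorem.
\item[(N2)] They are preserved when variables or components are multiplied by positive constants.
\item[(N3)] Fix one coordinate at $1$, and let $F_0$ be the component paired with it. Suppose that, for $\lambda$ in an interval, $y(\lambda)$ is a continuous family of nondegenerate solutions of the complementarity problem in the other coordinates. Then every simple zero of $F_0(1,y(\lambda),\lambda)$ gives a nondegenerate eigenpair. Indeed, the derivative of this function is a Schur complement in the square Jacobian.
\end{itemize}

\begin{lemma}\label{pert}
Suppose that $\Q$ has $K$ nondegenerate eigenpairs with $\lambda>0$ and that $\kappa\A x^m\ge0$ on $\R^n_+$. Then there is a nonempty open set of regular nonsingular triplets, each with at least $K$ distinct positive Pareto-eigenvalues. If $\Q$ is symmetric, the set contains symmetric triplets.
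\end{lemma}
\begin{proof}
We work in the space of all triplets, or of symmetric triplets if $\Q$ is symmetric. After adding a small positive multiple of $\kappa\I$ to $\A$, we may assume that all triplets in a small ball around $\Q$ are regular, and that the $K$ eigenpairs continue analytically over the ball with $\lambda>0$.

We claim that no two of the $K$ eigenvalue functions are identical. Suppose that $(\lambda,x)$ and $(\lambda,x')$ are two of the eigenpairs of $\Q$. Choose a linear form $\ell$ with $\ell(x)=1$ and $\ell(x')=0$, and replace $F$ by $F+\delta\ell^{m-1}d$ with $d\in\R^n$. The second eigenpair does not move. Let $J$ be the support of $x$, and let $u\ne0$ lie in the left kernel of $\partial F_J/\partial x_J$. Differentiation along the first eigenpair gives
$$
\frac{d\lambda}{d\delta}\;u^\top\partial_\lambda F_J=-u^\top d_J .
$$
So the first eigenvalue moves if $u^\top d_J\ne0$. In the symmetric case we take $u=x_J$ and $d=\nabla\ell$, which preserves symmetry. This proves the claim.

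The polynomials $\Res(\A_J)$ are not identically zero either, as $\A=\I$ shows. Choose a point of the ball at which neither they nor the differences of the eigenvalue functions vanish. A small neighborhood of this point in the space of all triplets is the required set.
\qed\end{proof}

\section{Replication of eigenpairs}\label{Rep}

Define the polynomial $\Phi(z)=\kappa z^m+\sum_{k=1}^{m-1}\phi_kz^k$ by
\begin{equation}\label{Phi}
\Phi(0)=0,\qquad\Phi'(z)=m\prod_{k=1}^{m-1}(k-z).
\end{equation}
The problem $0\le z\perp\Phi'(z)\ge0$ has the $m$ nondegenerate solutions $0,1,\ldots,m-1$. Products of such problems attain the B\'ezout bound for polynomial complementarity problems; compare \cite{HIST24}.

To obtain the further factor $n$, we let each of about $n$ variables carry eigenvalues in its own range of $\lambda$, while the others are governed by $\Phi$. The ranges are separated by a large scaling parameter, as in Viro's patchworking \cite{V84}. The next definition describes the systems that can be copied in this way with one shared set of auxiliary variables $y$.

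\begin{definition}\label{seed}
A system $(F_0,F_1,\ldots,F_L)$ in $(x,y)\in\R\times\R^L$, where $L\ge0$, is a \emph{seed} if there are $w,\rho\in\R^L$ with the following properties. Here a monomial is written as $\lambda^kx^jy^\alpha$, and its \emph{height} is $\nu=k+w^\top\alpha$.
\begin{itemize}
\item[(S1)] Every monomial of $F_0-\kappa(1+\lambda^m)x^{m-1}$ has $k\le1$ and $0<\nu<j+1$.
\item[(S2)] For $a\in[L]$, every monomial of $F_a$ has $k\le1$. It has $\nu=\rho_a$ if $j=0$, and $0<\nu-\rho_a<j$ if $j\ge1$.
\end{itemize}
The seed is \emph{symmetric} if the system is symmetric and $\rho=-w$.
\end{definition}

\begin{theorem}\label{rep}
Suppose that a seed with $L$ auxiliary variables has $K$ nondegenerate eigenpairs with $\lambda>0$ and $x>0$. Then
$$
\pi_{m,n}\ge(n-L)\,K\,m^{n-L-1}\qquad\text{for all }n>L .
$$
If the seed is symmetric, the same bound holds for $\psym_{m,n}$.
\end{theorem}
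\begin{proof}
Put $N=n-L$. We use a small $\delta>0$ and a large $t>1$, chosen in this order. Set $t_i=t^i$ and
\begin{align*}
E(a,b)&=\sum_{k=1}^{m-1}\phi_k(\delta a)^{m-k}b^k,\\
D(x,\lambda)&=\sum_{1\le i<i'\le N}\Big[E(x_i,x_{i'})+\lambda^mE\Big(\frac{x_{i'}}{t_{i'}},\frac{x_i}{t_i}\Big)\Big].
\end{align*}
Every monomial of $E$ is divisible by $\delta ab$. For $a\in[L]$ write $F_a=Y_a+Z_a$, where $Y_a(y,\lambda)=F_a(0,y,\lambda)$. Define a system $G$ in $(x_1,\ldots,x_N,y)$ by
\begin{align*}
G_{x_i}&=F_0(x_i,t_i^{-w}y,\lambda/t_i)+\tfrac1m\,\partial D/\partial x_i,\\
G_{y_a}&=Y_a(y,\lambda)+\sum_{i=1}^Nt_i^{\rho_a}Z_a(x_i,t_i^{-w}y,\lambda/t_i).
\end{align*}
If the seed is symmetric, with $F=\frac1m\nabla P$, then $mG$ is the gradient of
$$
P(0,y,\lambda)+\sum_{i=1}^N\big[P(x_i,t_i^{-w}y,\lambda/t_i)-P(0,t_i^{-w}y,\lambda/t_i)\big]+D,
$$
so $G$ is symmetric. In all cases, the form of the leading tensor of $G$ is
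$$
\kappa\sum_i(x_i/t_i)^m+\sum_{i<i'}E(x_{i'}/t_{i'},x_i/t_i).
$$
For small $\delta$, independently of $t$, its product with $\kappa$ is nonnegative on the orthant.

Fix $q\in[N]$. We look for eigenvalues of size $t_q$. Put $\tau_i=t_q/t_i$ and $\bar\tau_i=\max\{1,\tau_i\}$, and substitute
$$
\lambda=t_q\mu,\qquad y=t_q^wz,\qquad x_i=\xi_i/\bar\tau_i .
$$
Divide $G_{x_i}$ by $\bar\tau_i$ and $G_{y_a}$ by $t_q^{\rho_a}$. Then $Y_a$ becomes $Y_a(z,\mu)$. A monomial $\lambda^kx^jy^\alpha$ in the $i$-th copy of $F_0$ or of $Z_a$ becomes $\mu^k\xi_i^jz^\alpha$ multiplied by
$$
\tau_i^{\nu}\,\bar\tau_i^{-j-1}\qquad\text{or}\qquad\tau_i^{\nu-\rho_a}\,\bar\tau_i^{-j},
$$
respectively. These factors equal $1$ for $i=q$. As $t\to\infty$, we have $\tau_i\to0$ for $i>q$ and $\tau_i\to\infty$ for $i<q$. By (S1) and (S2), the factors then tend to zero for all $i\neq q$, with two exceptions: the term $\kappa x^{m-1}$ of $F_0$ survives for $i>q$, and the term $\kappa\lambda^mx^{m-1}$ survives for $i<q$.

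Next, $x_i=\xi_i$ for $i\ge q$ and $x_i\to0$ for $i<q$, while $\lambda x_i/t_i=\mu\xi_i$ for $i\le q$ and $\lambda x_i/t_i\to0$ for $i>q$. Hence $D$ tends to
$$
D_q=\sum_{q\le i<i'}E(\xi_i,\xi_{i'})+\mu^m\sum_{i<i'\le q}E(\xi_{i'},\xi_i).
$$
The rescaled system therefore converges coefficientwise to the system with components
\begin{equation}\label{lim}
\begin{array}{ll}
F_a(\xi_q,z,\mu)&\text{for }z_a,\\[2pt]
F_0(\xi_q,z,\mu)+\frac1m\partial D_q/\partial\xi_q\qquad&\text{for }\xi_q,\\[2pt]
\kappa\beta_i\xi_i^{m-1}+\frac1m\partial D_q/\partial\xi_i&\text{for }\xi_i,\ i\ne q,
\end{array}
\end{equation}
where $\beta_i=1$ for $i>q$ and $\beta_i=\mu^m$ for $i<q$.

In \eqref{lim}, set $\xi_q=1$ and $\xi_i=\delta\zeta_i$ for $i\ne q$, and divide the last row by $\delta^{m-1}$. The components become
$$
F_a(1,z,\mu),\qquad F_0(1,z,\mu)+O(\delta^m),\qquad\tfrac1m\beta_i\Phi'(\zeta_i)+O(\delta),
$$
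with errors that are polynomial in all variables. At $\delta=0$, each of the $K$ eigenpairs of the seed can be combined with any $\zeta\in\{0,\ldots,m-1\}^{N-1}$. The inequalities off the support are strict. The Jacobian on the support is block diagonal and nonsingular.

By (N1), system \eqref{lim} has $Km^{N-1}$ nondegenerate eigenpairs with $\mu>0$ for small $\delta$. Fix one $\delta$ that works for all $q$. By (N1) and (N2), these eigenpairs give nondegenerate eigenpairs of $G$ for large $t$. Those belonging to different $q$ are distinct, because $\lambda/t^q$ has a positive limit. So $G$ has $NKm^{N-1}$ nondegenerate eigenpairs with $\lambda>0$, and Lemma \ref{pert} applies.
\qed\end{proof}

The simplest seed settles the matrix case.

\begin{corollary}\label{quad}
For all $m\ge2$ and $n\ge1$ we have $\psym_{m,n}\ge2nm^{n-1}$. In particular, $\pi_{2,n}=\psym_{2,n}=n2^n$.
\end{corollary}
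\begin{proof}
Take $L=0$ and $F_0=\kappa(\lambda^m-3\lambda+1)x^{m-1}$. The trinomial has two simple positive roots, so $K=2$. For $m=2$ use Proposition \ref{upper}.
\qed\end{proof}

\section{Sharpness for general tensors}\label{Gen}

By Theorem \ref{rep}, we need a seed with $K$ close to $m^{L+1}$. Its auxiliary variables must supply the powers $\lambda^2,\ldots,\lambda^{m-1}$ while retaining nearly $m^L$ solutions of their own. We use the following standard form of the sharpness of Descartes' rule.

\begin{lemma}\label{desc}
Let $c_k$ be nonzero real numbers indexed by a subset of $\frac12\mathbb Z\cap[0,m]$. For large $T$, the number of positive zeros of $\sum_kc_kT^{k(m-k)}\lambda^k$ equals the number of sign changes of $(c_k)$, and these zeros are simple.
\end{lemma}
\begin{proof}
At $\lambda=T^{2h-m}$, the term with index $k$ equals $c_kT^{h^2-(k-h)^2}$. If $h$ is one of the indices, the sum therefore has the sign of $c_h$ for large $T$. This gives a zero for every sign change. Descartes' rule, applied in the variable $\sqrt\lambda$, excludes further zeros and multiple zeros.
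\qed\end{proof}

For $0\le k\le m$ put $s_k=(-1)^{k+1}$, except that $s_0=1$ and $s_1=-1$ when $m$ is odd. Let
\begin{equation}\label{pk}
p_k=s_kT^{k(m-k)} .
\end{equation}
Then $p_0=p_m=\kappa$, as (S1) requires. The sequence $(s_k)$ has $m$ sign changes for even $m$. For odd $m$ it has only $m-1$, and $s_1=s_2=-1$. We recover the missing zero, on average, by inserting a term $\pm\lambda^{3/2}$.

\begin{theorem}\label{general}
For all $m\ge2$ and $n\ge1$,
$$
(n-m^2\ln n-2m)\,m^n\le\pi_{m,n}\le nm^n .
$$
\end{theorem}
\begin{proof}
By Proposition \ref{upper} and Corollary \ref{quad}, it suffices to prove the lower bound for $m\ge3$ and $n>m^2\ln n+2m$. Put $R=\lceil m\ln n\rceil$ and $\eta=1/(2mR)$.

\smallskip
\emph{Integer powers of $\lambda$.} Introduce variables $y_{ir}$ for $i\in[m-2]$ and $r\in[R]$. Put $S_0=x$ and $S_i=\sum_ry_{ir}$, and define
\begin{align}
F_0&=\kappa(1+\lambda^m)x^{m-1}+\lambda x^{m-2}\sum_{i=0}^{m-2}p_{i+1}S_i,\label{F0}\\
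F_{ir}&=(\lambda S_{i-1}-y_{ir})\prod_{k=1}^{m-2}(k\eta S_i-y_{ir}).\nonumber
\end{align}
This is a seed, with $w_{ir}=i-\frac12$ and $\rho_{ir}=(m-1)w_{ir}$. Indeed, $\lambda x^{m-1}$ has height $1<m$, and $\lambda x^{m-2}y_{ir}$ has height $i+\frac12<m-1$. The monomials of $F_{ir}$ that do not contain $x$ have height $\rho_{ir}$. The others occur only for $i=1$, and they have $j=1$ and height $\rho_{1r}+\frac12$.

Let $x=1$ and $\lambda>0$. Give each $y_{ir}$ a label in $\{0,1,\ldots,m-2,*\}$, so that each group $i$ has $a_i\ge1$ stars. There are $(m^R-(m-1)^R)^{m-2}$ such labelings. Impose the linear equations
\begin{equation}\label{lin}
y_{ir}=k\eta S_i\ \text{ for the label }k,\qquad y_{ir}=\lambda S_{i-1}\ \text{ for the label }* .
\end{equation}
If $b_i$ is the sum of the numerical labels in group $i$, then $\eta b_i<\frac12$. The equations have a unique solution, which satisfies
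$$
S_i=\frac{a_i}{1-\eta b_i}\,\lambda S_{i-1},\qquad0<(m-2)\eta S_i<\lambda S_{i-1}.
$$
Thus $F_{ir}>0$ for the label $0$, and exactly one factor of $F_{ir}$ vanishes for every other label. Up to nonzero row factors, the Jacobian on the support is that of \eqref{lin}. It is block triangular, and its diagonal blocks have determinants $1-\eta b_i\neq0$. So the labelings give distinct nondegenerate solutions. Along each of them,
\begin{equation}\label{close}
F_0=\sum_{k=0}^mc_kp_k\lambda^k,
\end{equation}
where the constants $c_k>0$ depend on the labeling but not on $T$. For even $m$ and large $T$, Lemma \ref{desc} and (N3) give $m$ nondegenerate eigenpairs for every labeling.

\smallskip
\emph{A half-integer power for odd $m$.} Introduce further variables $v_1,\ldots,v_R$ and a large constant $M$. Pair $v_r$ with
\begin{equation}\label{Fv}
\big((v_r-Mx)^2-\lambda x^2\big)\prod_{k=1}^{m-3}(v_r-kx),
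\end{equation}
and add to \eqref{F0} the expression
\begin{equation}\label{add}
T^{\frac32(m-\frac32)}\,\lambda\sum_{r=1}^R2^rM^{2-m}(v_r-Mx)\prod_{k=0}^{m-3}(v_r-kx).
\end{equation}
For the new variables take $w=-1/m$ and $\rho=-(m-1)/m$. A monomial of \eqref{add} has $\nu=(j+1)/m$. A monomial of \eqref{Fv} has $\nu-\rho=k+j/m$, where $j<m$, and $k=1$ occurs only with $j\ge2$. So we still have a seed.

Let $x=1$, let $\lambda$ range over a compact subinterval of $(0,\infty)$, and let $M$ be large. Since $m-3$ is even, \eqref{Fv} is positive at $v_r=0$. Hence each $v_r$ has the $m$ nondegenerate solutions
$$
0,\ 1,\ \ldots,\ m-3,\ M-\sqrt\lambda,\ M+\sqrt\lambda .
$$
Put $\epsilon_r=\pm1$ if $v_r=M\pm\sqrt\lambda$, put $\epsilon_r=0$ otherwise, and let $\theta=\sum_r2^r\epsilon_r$. As $M\to\infty$, expression \eqref{add} converges to $\theta\,T^{\frac32(m-\frac32)}\lambda^{3/2}$ in $C^1$ on compact subintervals of $(0,\infty)$.

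We have $\theta\ne0$ for $m^R-(m-2)^R$ of the choices, and $\theta>0$ for exactly half of these. Adding the limiting term to \eqref{close} gives $m+1$ sign changes if $\theta>0$, and $m-1$ if $\theta<0$. Choose first $T$ and then $M$ large. By Lemma \ref{desc} and (N3), each labeling and each choice with $\theta\neq0$ give, on average, at least $m$ nondegenerate eigenpairs.

\smallskip
\emph{The count.} In both cases we have used $g\le m-1$ groups of $R$ variables, so $L=gR<n$, and
$$
K\ge m\big(m^R-(m-1)^R\big)^g\ge m^{L+1}\big(1-g(1-1/m)^R\big)\ge m^{L+1}(1-g/n).
$$
Theorem \ref{rep} yields $\pi_{m,n}\ge(n-L)(1-g/n)m^n\ge(n-L-g)m^n$. Finally, $L+g\le m^2\ln n+2m$.
\qed\end{proof}

For a cone with $p$ linearly independent generators, THDEiCP reduces to \eqref{P} in dimension $p$ \cite{LHQb}, and every triplet of that dimension arises in this way. So the corresponding bound $pm^p$ is also asymptotically sharp.

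\section{Sharpness for symmetric tensors}\label{Sym}

In Section \ref{Gen}, the equations for the auxiliary variables were chosen independently of $F_0$. For a symmetric system this is impossible. By Euler's identity, $F_0$ at a solution of the auxiliary problem equals the value of the potential $P$ there. We must therefore control nearly $m^L$ critical values of one polynomial simultaneously.

We shall prescribe their mean and then apply the law of large numbers. The terms we need are generated by eliminating weakly coupled variables, an idea familiar from perturbation gadgets in quantum complexity \cite{KKR06}. Here it has to be carried out while keeping almost all of the $m^L$ solutions. Throughout this section $m\ge3$.

Give every variable other than $\lambda$ an integer \emph{weight}. The weight of a monomial is the sum of the weights of its factors.

\begin{definition}
A polynomial is \emph{admissible} if each of its monomials is of one of the following kinds:
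\begin{itemize}
\item[(a)] a monomial free of $\lambda$, of degree at most $m$ and of weight $0$ or $1$;
\item[(b)] $\lambda^iv$, where $1\le i\le m-2$ and $v$ is a variable of weight $i$.
\end{itemize}
\end{definition}

\begin{lemma}\label{toseed}
Let $U(\lambda,z)$ be admissible, where $z\in\R^L$ has weights $l\in\mathbb Z^L$. Put
\begin{equation}\label{PU}
P(x,y,\lambda)=\kappa(1+\lambda^m)x^m+\lambda x^m\,U\big(\lambda,\lambda^{-l}y/x\big).
\end{equation}
Then $\frac1m\nabla_{(x,y)}P$ is a symmetric seed.
\end{lemma}
\begin{proof}
Take $w_a=l_a-1/m$ and $\rho=-w$. A monomial $z^\alpha$ of kind (a) contributes $\lambda^kx^jy^\alpha$ to $P$, with $k=1-l^\top\alpha\in\{0,1\}$ and $j=m-|\alpha|$. Its height is $j/m$. A monomial $\lambda^iz_a$ of kind (b) contributes $\lambda x^{m-1}y_a$, whose height is $1+i-1/m<m-1$. So every monomial of the second summand in \eqref{PU} has $k\le1$, and either $j=\nu=0$ or $0<\nu<j$. Differentiation in $x$ gives (S1), and differentiation in $y_a$ gives (S2).
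\qed\end{proof}

Let $U(\omega,z)$ be a smooth function, and let $\Omega$ be a compact box in the space of $\omega$. A \emph{branch} of $U$ over $\Omega$ is a continuous map $z(\omega)$ on $\Omega$ such that $z(\omega)$ is a nondegenerate solution of
$$
0\le z\perp\nabla_zU(\omega,z)\ge0
$$
for each $\omega\in\Omega$. By the implicit function theorem, a branch is smooth and has constant support $J$, and distinct branches never meet. The \emph{value} of the branch is $h(\omega)=U(\omega,z(\omega))$. With subscripts denoting partial derivatives in $\omega$ and $z_J$,
\begin{equation}\label{env}
\nabla h=U_\omega,\qquad\nabla^2h=U_{\omega\omega}-U_{\omega J}U_{JJ}^{-1}U_{J\omega}.
\end{equation}

\begin{definition}
Let $\omega=(\lambda,u)$, where $u$ is a vector of weighted variables. A polynomial $f(\omega)$ is \emph{realizable} if, for every compact box $\Omega$ and every $\varepsilon>0$, there are $L\ge0$ further weighted variables $z$ and an admissible polynomial $U(\omega,z)$ that has at least $(1-\varepsilon)m^L$ branches over $\Omega$ with values within $\varepsilon$ of $f$ in $C^2(\Omega)$.
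\end{definition}

Admissible polynomials are realizable, with $L=0$. Positive multiples and sums of realizable polynomials are realizable; for a sum, use disjoint sets of variables $z$. Realizability is also preserved when we add unused variables, identify two variables of equal weight, or set a variable of weight $0$ equal to $1$, since these operations preserve admissibility.

\begin{lemma}\label{avg}
Suppose that, for every $\Omega$ and $\varepsilon>0$, there is a realizable polynomial $V(\omega,v)$, with $v\in\R^q$ for some $q$, that has $m^q$ branches $v(\omega)$ over $\Omega$ whose mean value is within $\varepsilon$ of $f$ in $C^2(\Omega)$. Then $f$ is realizable.
\end{lemma}
\begin{proof}
Take $R$ copies $v^1,\ldots,v^R$ of $v$, and write $\bar v=(v^1,\ldots,v^R)$. The polynomial
$$
W(\omega,\bar v)=\frac1R\sum_{r=1}^RV(\omega,v^r)
$$
is realizable and has $m^{qR}$ branches. The value of each is the average of $R$ of the finitely many values of $V$. By the weak law of large numbers, we can fix $R$ so that at least $(1-\varepsilon)m^{qR}$ of them have values within $2\varepsilon$ of $f$. Call these branches selected. Choose a box $\Omega'$ whose interior contains their images.

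Given $\delta>0$, there is an admissible $U(\omega,\bar v,z)$ with at least $(1-\delta)m^L$ branches $z(\omega,\bar v)$ over $\Omega\times\Omega'$ whose values $\widetilde W$ are within $\delta$ of $W$ in $C^2$. Take $\delta\le\varepsilon$ small, in terms of $W$, $\Omega$, $\Omega'$ and $\varepsilon$ only. By the implicit function theorem and compactness, each selected branch of $W$ then has a nearby branch $\tilde v(\omega)$ of each $\widetilde W$, and different selected branches give different $\tilde v$. By \eqref{env}, the value of $\tilde v$ is within $3\varepsilon$ of $f$ in $C^2(\Omega)$.

Each map $\omega\mapsto\big(\tilde v(\omega),z(\omega,\tilde v(\omega))\big)$ is a branch of $U$ in the variables $(\bar v,z)$. Indeed, \eqref{env} shows that $\nabla_{\bar v}U=\nabla_{\bar v}\widetilde W$ along it. It also shows that the Hessian of $\widetilde W$ on the support of $\tilde v$ is the Schur complement of the nonsingular $z$-block in the Hessian of $U$ on the joint support. These branches are distinct, because different branches $z(\omega,\bar v)$ never meet. Their number is at least $(1-\varepsilon)^2m^{qR+L}$.
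\qed\end{proof}

We only need one mean value. For small $|a|$ and $|b|$, the function $\Phi(v)+av+bv^{m-1}$ has $m$ branches, namely $0$ and the $m-1$ roots of its derivative. Their mean value $M(a,b)$ is analytic near the origin. By \eqref{env}, $m\,\partial M/\partial a$ is the sum of the roots of $\Phi'(v)+a+(m-1)bv^{m-2}$. Since $m\ge3$, Vieta's formula shows that this sum is $\binom m2-\kappa(m-1)b/m$, independently of $a$. Therefore
\begin{equation}\label{mean}
M(a,b)=M(0,b)+\frac{m-1}2\,a+c\,ab,\qquad c=-\frac{\kappa(m-1)}{m^2}\ne0 .
\end{equation}
The product term lets us remove the restriction on weights.

\begin{proposition}\label{univ}
Every polynomial of degree at most $m$ in weighted variables is realizable, whatever the weights. So is every polynomial in $\lambda$ of degree at most $m-2$.
\end{proposition}
\begin{proof}
Call $(l_1,\ldots,l_m)\in\mathbb Z^m$ \emph{good} if both polynomials $\pm u_1\cdots u_m$ are realizable when $u_i$ has weight $l_i$. The order of the entries is irrelevant, and every tuple with sum $0$ or $1$ is good. Write $l\to l'$ if replacing one entry $l$ of a good tuple by $l'$ always gives a good tuple. This relation is reflexive and transitive. We claim that
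\begin{equation}\label{claim}
0\to l\ \text{ and }\ l+l'\in\{0,1\}\qquad\text{imply}\qquad l\to l' .
\end{equation}

Assume the hypotheses of \eqref{claim}, and let $(l_1,\ldots,l_{m-1},l)$ be good. Let $u_i$ have weight $l_i$ for $i<m$, let $u_m$ have weight $l'$, and let $v$ and $v'$ have weight $l$. Put $g=u_1\cdots u_{m-1}$. Then $\pm gv$ is realizable.

Starting from $(0,\ldots,0)$ and using $0\to l$, we see that all tuples with entries in $\{0,l\}$ are good. Hence $\pm v^k$ is realizable for $k\le m$, and so is $\Phi(v)$. Starting from the good tuple $(l',l,0,\ldots,0)$, we see that $(l',l,\ldots,l)$ is good. Hence $\pm u_mv^{m-1}$ is realizable.

For $\delta>0$ put $a=\pm\delta g/(2c)$ and $b=\delta^2u_m$. By the preceding observations,
$$
V=\delta^{-3}\Big[\big(\Phi(v)+av+bv^{m-1}\big)+\big(\Phi(v')-av'-b(v')^{m-1}\big)-2M(0,0)\Big]
$$
is realizable. Over a given box and for small $\delta$, it has $m^2$ branches $(v,v')$. By \eqref{mean}, their mean value is
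$$
\pm gu_m+\delta^{-3}\big[M(0,\delta^2u_m)+M(0,-\delta^2u_m)-2M(0,0)\big].
$$
The bracket is $(\delta^2u_m)^2$ times an analytic function of $\delta^2u_m$. So the mean value tends to $\pm gu_m$ in $C^2$ as $\delta\to0$. By Lemma \ref{avg}, $(l_1,\ldots,l_{m-1},l')$ is good, which proves \eqref{claim}.

Consecutive terms of the sequence $0,1,-1,2,-2,\ldots$ have sum $0$ or $1$. By \eqref{claim} and induction, $0\to l$ for every integer $l$. Hence every tuple is good. Identifying variables, and setting variables of weight $0$ equal to $1$, gives all monomials of degree at most $m$ with either sign. This proves the first assertion.

For the second, constants are admissible. Let $1\le i\le m-2$ and let $v$ have weight $i$. By the first assertion and (b),
$$
\delta^{-1}\Big[\Phi(v)\pm\frac{2\delta}{m-1}\lambda^iv-M(0,0)\Big]
$$
is realizable. Over a given interval and for small $\delta>0$, it has $m$ branches, and by \eqref{mean} their mean value is exactly $\pm\lambda^i$. Lemma \ref{avg} completes the proof.
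\qed\end{proof}

We can now prove the main result for symmetric tensors.

\begin{theorem}
For every even $m$,
$$
\lim_{n\to\infty}\frac{\psym_{m,n}}{nm^n}=1 .
$$
For every odd $m$, the lower limit of this ratio is at least $1-1/m$.
\end{theorem}
\begin{proof}
The case $m=2$ is Corollary \ref{quad}. Let $m\ge3$ and $m'=2\lfloor m/2\rfloor$. By Lemma \ref{desc}, we can fix $T$ in \eqref{pk} so that $p(\lambda)=\sum_{k=0}^mp_k\lambda^k$ has $m'$ simple positive zeros. Let $\Omega\subset(0,\infty)$ be a compact interval containing them in its interior. Write
$$
p(\lambda)=\kappa(1+\lambda^m)+\lambda f(\lambda),\qquad\deg f\le m-2 .
$$

Let $\varepsilon>0$ be small. By Proposition \ref{univ}, there is an admissible $U(\lambda,z)$, with $z\in\R^L$, that has at least $(1-\varepsilon)m^L$ branches $z(\lambda)$ over $\Omega$ whose values $h$ are within $\varepsilon$ of $f$ in $C^2(\Omega)$. Let $F=\frac1m\nabla P$ be the symmetric seed of Lemma \ref{toseed}.

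For each of these branches, $y(\lambda)=\lambda^lz(\lambda)$ is a nondegenerate solution of $0\le y\perp\nabla_yP(1,y,\lambda)\ge0$. Euler's identity and complementarity give
$$
F_0(1,y(\lambda),\lambda)=P(1,y(\lambda),\lambda)=\kappa(1+\lambda^m)+\lambda h(\lambda).
$$
This function is $C^1$-close to $p$, so it has $m'$ simple zeros in $\Omega$. By (N3), the seed has $K\ge(1-\varepsilon)m'm^L$ nondegenerate eigenpairs with $\lambda>0$ and $x>0$. Theorem \ref{rep} now gives
$$
\psym_{m,n}\ge(1-\varepsilon)(n-L)\,m'm^{n-1}\qquad(n>L).
$$
The number $L$ does not depend on $n$. Let $n\to\infty$ and then $\varepsilon\to0$. For even $m$, Proposition \ref{upper} supplies the matching upper bound.
\qed\end{proof}

\section{Conclusions}\label{Con}

For nonsingular triplets, the root count $nm^n$ is the asymptotic maximum size of the $m$-degree Pareto-spectrum. It is exact for QEiCP, and for even order it is reached asymptotically by symmetric tensors. By Lemma \ref{pert}, the lower bounds hold on open sets of triplets and count positive eigenvalues only. Any method that lists the whole spectrum must therefore produce $(1-o(1))nm^n$ values on an open set of inputs.

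Two questions remain. The first is whether $\psym_{m,n}\sim nm^n$ for odd $m$; the term $\pm\lambda^{3/2}$ of Section \ref{Gen} was obtained by a nonsymmetric coupling. The second concerns the model solved numerically in \cite{LHQb}, in which $\A$ is strictly copositive and $\Cc=-\I$. Our extremal triplets have $(-1)^{m-1}\A$ strictly copositive and a general $\Cc$, so they do not determine the maximum within that smaller class.

\end{document}
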